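# Relocating a subtree on a tree graph: modular versus submodular objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

A facility occupies a subtree of a given $n$-node tree in each of $m$ periods. Every period has its own objective, nonnegative costs are paid for opening and closing nodes and edges, and no node is prescribed to belong to the facility. For one period, Tamir showed that eight standard location criteria are submodular, and hence polynomially solvable, and that four of them are modular. We show that with several periods the two groups differ in complexity. For modular objectives an optimal plan can be found in $O(nm^2\log m)$ time. Each of the other four criteria, combined with node weights, makes the problem strongly NP-hard, and W[1]-hard with parameter $m$. For nonnegative submodular objectives and time-independent opening and closing costs we give a polynomial time approximation scheme.

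## Introduction

A pipeline or a transit system is too large to be treated as a point. On a tree network such a facility is usually modelled by a subtree, whose cost must be balanced against the costs of the customers travelling to it. Tamir [13] gave a common explanation for the polynomial solvability of many problems of this kind. He examined eight criteria. Four are modular functions of the subtree: the total node weight, the total length, the cut value, and the median criterion (the sum of the customers' costs). Four are only submodular: the largest node weight, the longest edge, the diameter, and the center criterion (the largest customer cost). Any sum of these can be minimized in polynomial time. Later work gave dynamic programming algorithms for modular cases [10] and extended submodularity to convex ordered median objectives [12]. In this model, polynomial solvability does not require modularity.

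In this paper we ask whether modularity matters once the facility may be rebuilt. Demands and prices change over $m$ periods and are known in advance. A subtree is selected in each period, and we pay for the nodes and edges that are opened or closed. The facility may grow, shrink, move across the tree and return to places it has left.

Multiperiod location is a classical subject [15], and objectives of the present form are studied under the name of multistage optimization [5, 9]. Polynomial solvability is often lost, as it is for spanning trees, perfect matchings and shortest paths [6, 9]. The closest positive result is that of Bampis, Escoffier and Kononov [2]: minimum cut and other monotone problems remain polynomial. Their reasoning extends to subtrees if a node of the facility is prescribed in each period, since the plans then form a lattice. Without such nodes, the union or intersection of two plans need not be a plan, and trying all choices takes $n^m$ submodular minimizations. A related data mining problem, with a bound on the change per step, is treated heuristically in [11]. We know of no earlier polynomial algorithm for our problem, even when each objective is the length plus the sum of weighted distances.

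Our results are as follows. Opening and closing costs are always nonnegative.

(1) If the objectives are modular, the problem is solvable in $O(nm^2\log m)$ time. All costs may vary with the period.

(2) It remains polynomial if every node of the facility pays a submodular function of the facility's edges at that node.

(3) Node weights together with any one of the four nonmodular criteria make it strongly NP-hard, and W[1]-hard with parameter $m$. This holds with time-independent opening and closing costs in $\{0,1\}$.

(4) On a class of trees closed under edge contraction, the problem with arbitrary submodular objectives is strongly NP-hard if the class contains all double stars. Otherwise it is polynomial.

(5) For nonnegative submodular objectives and time-independent opening and closing costs, there is a polynomial time approximation scheme on all trees. There is no fully polynomial scheme unless P = NP.

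Results (1) and (2) rest on a structural fact. As long as consecutive facilities intersect, the maximal time intervals during which nodes are open themselves form a tree. A path in this tree divides the plan into parts that can be optimized separately, even though different parts may use the same nodes.

## 1. The multiperiod location model

Let $T=(V,E)$ be a tree with $n\ge2$ nodes and positive edge lengths. Nodes and edges are called *elements*, and $\delta(v)$ is the set of edges at the node $v$. A *subtree* is a nonempty connected subgraph, identified with its set of elements. Thus it contains an edge exactly when it contains both ends. A real function $f$ on the subtrees is *submodular* if

$$f(S\cup S')+f(S\cap S')\le f(S)+f(S')\qquad\text{whenever } S\cap S'\ne\emptyset,$$

and *modular* if equality holds for all such pairs. Data are rational, and general functions are given by value oracles. For weights $\omega$ on elements, $\omega(X)$ denotes their sum over $X$.

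The periods are $1,\dots,m$, where $m\ge2$. We write $[s,t]=\{s,\dots,t\}$, so that $[s,s-1]=\emptyset$. In period $t$ each element $x$ has an opening cost $\alpha_t(x)\ge0$ and a closing cost $\beta_t(x)\ge0$. These costs are *stationary* if they do not depend on $t$. For a sequence $X=(X_1,\dots,X_m)$ of sets of elements, put $X_0=X_{m+1}=\emptyset$ and define the *relocation cost*

$$K(X)=\sum_{t=1}^m\big[\alpha_t(X_t\setminus X_{t-1})+\beta_t(X_t\setminus X_{t+1})\big].$$

A sequence defined on a shorter interval is taken to be empty in the other periods.

A *spell* of $X$ is a pair $(x,[s,t])$, where $[s,t]$ is a maximal nonempty interval during which $x$ is present. Then $K(X)$ is the sum of $\alpha_s(x)+\beta_t(x)$ over all spells. Moreover, $K$ is a directed cut function on the pairs $(x,t)$. Hence, with unions and intersections taken period by period,

$$K(X\cup Y)+K(X\cap Y)\le K(X)+K(Y).\tag{1.1}$$

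Since $K\ge 0$, it is also subadditive.

A *plan* is a sequence $S=(S_1,\dots,S_m)$ of subtrees. Given submodular functions $f_1,\dots,f_m$, our problem is

$$\min\Big\{F(S)=\sum_{t=1}^m f_t(S_t)+K(S)\ \Big|\ S\text{ is a plan}\Big\}.\tag{1.2}$$

We use the following result [8, Chapter 10]. Let a family of sets be closed under union and intersection. Suppose we know its smallest and largest members, and the smallest member containing each element of the largest. Then a submodular function on the family can be minimized in polynomial time. The next lemma is the standard consequence for prescribed nodes (compare [2, 13]).

**Lemma 1.1.** *For each period $\tau$ of an interval, let a subtree $T_\tau$ and a node $v_\tau\in T_\tau$ be given. Let $f_\tau$ be submodular on the subtrees of $T_\tau$ containing $v_\tau$. Then $\sum_\tau f_\tau(S_\tau)+K(S)$ can be minimized in polynomial time over the sequences of subtrees with $v_\tau\in S_\tau\subseteq T_\tau$.*

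**Proof.** Viewed as sets of pairs $(x,\tau)$, these sequences are closed under union and intersection. The smallest is $(\{v_\tau\})$ and the largest is $(T_\tau)$. The smallest one containing $(x,\tau)$ is obtained by adding the path from $v_\tau$ through $x$ in period $\tau$. The objective is submodular by (1.1). □

Every modular function has the form

$$f(S)=\omega(S),\quad\text{where }\ \omega(v)=f(\{v\}),\quad \omega(uv)=f(\{u,uv,v\})-f(\{u\})-f(\{v\}).\tag{1.3}$$

This follows by induction, splitting off a pendant edge. We assume that modular functions are given by these weights.

More generally, call $f$ *local* if it is given in the form

$$f(S)=\sum_{v\in S\cap V}g_v(S\cap\delta(v)),$$

where each $g_v$ is a submodular set function on the subsets of $\delta(v)$. An example is a junction cost that is concave in the number of edges used. Checking one node at a time shows that local functions are submodular. Modular functions are local, with $g_v(A)=\omega(v)+\frac12\omega(A)$.

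## 2. Relocation properties on trees

We begin with a decomposition of plans that does not depend on the objective. A *block* consists of a node $v$, called its *root*, a nonempty interval $[s,t]$, and subtrees $B_\tau\ni v$ for $\tau\in[s,t]$.

Consider a sequence of blocks $(v_j,[s_j,t_j],B^j)$, $j=1,\dots,q$, with $s_1=1$ and $t_q=m$. For $j<q$ put $J_j=[s_{j+1},t_j]$. The sequence is an *itinerary* if the following hold for all applicable $j$.

(a) $s_j\le s_{j+1}\le t_j+1$ and $t_j\le t_{j+1}$.

(b) If $J_j\neq\emptyset$, then $e_j=v_jv_{j+1}$ is an edge of $T$, and $e_j\notin B^j_\tau\cup B^{j+1}_\tau$ for all $\tau\in J_j$.

(c) If $J_{j-1}\cap J_j\ne\emptyset$, then $v_{j-1}\neq v_{j+1}$.

If $J_j\ne\emptyset$, the *link* $(v_j,v_{j+1},J_j)$ is the sequence equal to $\{e_j\}$ during $J_j$ and empty otherwise. If $J_j=\emptyset$, the itinerary has a *jump* after period $t_j$. The blocks and links are its *pieces*. The conditions concern only a block and the links next to it, yet they suffice for global consistency.

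**Lemma 2.1.** *In every period the pieces of an itinerary are pairwise disjoint, and their union is a subtree.*

**Proof.** Fix $\tau$. By (a), the blocks whose intervals contain $\tau$ have indices forming a nonempty interval $[i,k]$, and $\tau\in J_j$ exactly when $i\le j<k$. By (b) and (c), $v_i,\dots,v_k$ is a walk that never immediately retraces an edge. Since $T$ is a tree, it is a simple path.

Deleting the edges of this path splits $T$ into components, one for each $v_j$. The subtree $B^j_\tau$ contains $v_j$ but no path edge at $v_j$, so it lies in the component of $v_j$. The blocks are therefore disjoint, and the links join them into a subtree. □

**Theorem 2.2.** *Every plan $S$ is the union of the pieces of an itinerary in which each spell of $S$ lies in a single piece.*

**Proof.** Cut the horizon between $t$ and $t+1$ whenever $S_t\cap S_{t+1}=\emptyset$. This divides no spell, and itineraries for the parts can be joined by jumps. We may thus assume that consecutive subtrees intersect.

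Let $G$ be the graph whose vertices are the node spells of $S$, with $(u,I)$ adjacent to $(v,I')$ if $uv\in E$ and $I\cap I'\ne\emptyset$. Its edges correspond bijectively to the edge spells $(uv,I\cap I')$. The spells containing $\tau$ form a subgraph $G_\tau$, which is a copy of $S_\tau$. Put

$$G_{\le\tau}=G_1\cup\dots\cup G_\tau,\qquad G_{\ge\tau}=G_\tau\cup\dots\cup G_m.$$

As spells are intervals, $G_{\le\tau}\cap G_{\tau+1}=G_\tau\cap G_{\tau+1}$, and this is a copy of the subtree $S_\tau\cap S_{\tau+1}$. If two trees intersect in a tree, their union is connected and has one more vertex than edges. By induction, every $G_{\le\tau}$ is therefore a tree, including $G$ itself. By symmetry, so is every $G_{\ge\tau}$.

Take the path $\gamma_1,\dots,\gamma_q$ in $G$ from any vertex of $G_1$ to any vertex of $G_m$, and write $\gamma_j=(v_j,[s_j,t_j])$. The subtree $G_{\le\tau}$ contains $\gamma_1$, so it meets the path in an initial segment. It contains $\gamma_j$ exactly when $s_j\le\tau$. Hence the $s_j$ are nondecreasing. Using $G_{\ge\tau}$, so are the $t_j$. Consecutive intervals intersect, so (a) holds and the intervals cover $[1,m]$. The edge $\gamma_j\gamma_{j+1}$ is the spell $(e_j,J_j)$.

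Delete the path edges from $G$, and let $C_j$ be the component of $\gamma_j$. Each $G_\tau$ is connected and contains a vertex of the path. Thus, if it meets $C_j$, it contains $\gamma_j$. Consequently $C_j\cap G_\tau$ is empty for $\tau\notin[s_j,t_j]$, and is otherwise a tree containing $\gamma_j$. Let $B^j_\tau$ be its image in $T$.

For $\tau\in J_j$, the spell of $e_j$ containing $\tau$ is a deleted edge, which gives (b). If $\tau\in J_{j-1}\cap J_j$, then $\gamma_{j-1}$ and $\gamma_{j+1}$ are distinct vertices of $G_\tau$. They have distinct images in $T$, which gives (c). Finally, every spell is a path edge or belongs to exactly one $C_j$. □

Define the *cost* of an itinerary with union $S$ to be $\sum_t f_t(S_t)$ plus the sum of the relocation costs of its pieces. By subadditivity this is at least $F(S)$. For the itinerary of Theorem 2.2 it equals $F(S)$, since the spells of the pieces are exactly those of $S$. Therefore the union of a cheapest itinerary solves (1.2).

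### 2.1. Modular and local functions

For local objectives, the cost of an itinerary is a sum of terms, each determined by one block and the links next to it. This leads to a shortest path problem.

**Theorem 2.3.** *If $f_1,\dots,f_m$ are local, then* (1.2) *can be solved in polynomial time.*

**Proof.** Form a network with a vertex for each possible link $(u,v,[s,a])$, where $uv\in E$ and $1\le s\le a\le m$. Add a vertex $\langle t\rangle$ for $t=0,\dots,m$. It represents a jump after period $t$, or an end of the horizon, and is assigned the empty interval $[t+1,t]$.

An arc represents a block with root $v$ and nonempty interval $[s,t]$. Its tail is $\langle s-1\rangle$ or a link $(u,v,[s,a])$ with $a\le t$. Its head is $\langle t\rangle$ or a link $(v,w,[b,t])$ with $b\ge s$. If both are links and $u=w$, we also require $a<b$. These restrictions express (a) and (c).

Let $\Lambda_\tau$ consist of the edges of the tail and head links that are present in period $\tau$. Condition (b) says that $B_\tau$ lies in the component of $T-\Lambda_\tau$ containing $v$. Let $g_{\tau,y}$ be the function at node $y$ in $f_\tau$. The length of the arc is the relocation cost of its head link, if any, plus the minimum over such blocks of

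$$K(B)+\sum_{\tau=s}^t\Big[g_{\tau,v}\big((B_\tau\cap\delta(v))\cup\Lambda_\tau\big)+\sum_{y\in B_\tau\cap V,\ y\ne v}g_{\tau,y}(B_\tau\cap\delta(y))\Big].\tag{2.1.1}$$

The expression in brackets is submodular in $B_\tau$, so Lemma 1.1 computes this minimum.

Itineraries correspond to walks from $\langle0\rangle$ to $\langle m\rangle$ with a block chosen for each arc. By Lemma 2.1, each node of the union in period $\tau$ lies in exactly one block, and its incident edges are those displayed in (2.1.1). Thus a shortest walk gives a cheapest itinerary.

The network is acyclic. Indeed, neither endpoint of the assigned interval decreases along an arc. If both stay fixed, the tail and head are links with the same interval, and then $u\ne w$. A cycle would therefore give a closed walk in $T$ that never immediately retraces an edge. As there are $O(n^2m^4)$ arcs, the theorem follows. □

For modular objectives no general submodular minimization is needed. Let $\omega_\tau$ be the weights (1.3) of $f_\tau$, and define the *price* of a sequence $X$ to be $K(X)+\sum_\tau\omega_\tau(X_\tau)$. The price satisfies (1.1) and vanishes on the empty sequence. By Lemma 2.1, the cost of an itinerary is the sum of the prices of its pieces. A single spell has price

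$$c_x(s,t)=\alpha_s(x)+\sum_{\tau=s}^t\omega_\tau(x)+\beta_t(x).$$

For an ordered pair $(v,w)$ of adjacent nodes, a *$(v,w)$-arm* is either the empty set, or the edge $vw$ together with a subtree containing $w$ but not $v$. Let $P_{vw}(s,t)$ be the least price of a sequence of $(v,w)$-arms that is empty outside $[s,t]$. In particular, $P_{vw}(s,s-1)=0$. For $s\le t$ set

$$R_v(s,t)=c_v(s,t)+\sum_{w:\,vw\in E}P_{vw}(s,t),\qquad Q_{vw}(s,t)=R_v(s,t)-P_{vw}(s,t).$$

Then $R_v(s,t)$ is the least price of a block with root $v$ and interval $[s,t]$, and $Q_{vw}(s,t)$ is the least price of such a block avoiding $w$. These quantities satisfy a Monge-type inequality.

**Lemma 2.4.** *If $s\le s'\le t+1$ and $t\le t'$, then*

$$P_{vw}(s,t')+P_{vw}(s',t)\le P_{vw}(s,t)+P_{vw}(s',t').$$

*If also $s'\le t$, the same inequality holds for $c_x$ and for $Q_{vw}$.*

**Proof.** Take optimal sequences for the two terms on the right. Arms are closed under union and intersection. The union of the sequences is empty outside $[s,t']$, and their intersection is empty outside $[s',t]$. Now apply (1.1) for the price. For $c_x$ we have equality, and the claim for $Q_{vw}$ follows by addition. □

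**Theorem 2.5.** *If $f_1,\dots,f_m$ are modular, then* (1.2) *can be solved with $O(nm^2\log m)$ arithmetic operations and comparisons.*

**Proof.** We first give the recurrences. For $s\le t$,

$$P_{vw}(s,t)=\min\Big\{P_{vw}(s,t-1),\ \min_{s\le b\le t}\big[P_{vw}(s,b-1)+c_{vw}(b,t)+Q_{wv}(b,t)\big]\Big\}.\tag{2.1.2}$$

Indeed, an optimal sequence either is empty in period $t$, or has a last spell $[b,t]$ of the edge $vw$. In the latter case it is empty in period $b-1$, and its price splits as shown. Conversely, by (1.1), the concatenation of two sequences has price at most the sum of their prices.

Let $D_{vw}(b,t)$ be the least total price of the pieces along a path from $\langle0\rangle$ to the link $(v,w,[b,t])$ in the network of Theorem 2.3, this link included. Define $Z(t)$ likewise for $\langle t\rangle$. Then $Z(0)=0$, and $Z(m)$ is the optimal value.

Consider a block between the links $(u,v,[s,a])$ and $(v,w,[b,t])$. If $u\ne w$, its $(v,u)$-arms are confined to $[a+1,t]$ and its $(v,w)$-arms to $[s,b-1]$. If $u=w$, the $(v,w)$-arms are confined to $[a+1,b-1]$. All other arms may use $[s,t]$, and a jump imposes no restriction. Let the symbol $u=0$ stand for arrival by a jump, and put

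$$A_{0v}(s,t)=Z(s-1),\qquad A_{uv}(s,t)=\min_{s\le a\le t}\big[D_{uv}(s,a)+P_{vu}(a+1,t)\big]-P_{vu}(s,t).\tag{2.1.3}$$

Let $\bar A_{vw}(s,t)$ be the minimum of $A_{uv}(s,t)$ over $u=0$ and all neighbours $u\ne w$ of $v$. For the case $u=w$ put

$$U_{vw}(a,t)=\min_{1\le s\le a}\big[D_{wv}(s,a)+Q_{vw}(s,t)\big],\qquad a<t.\tag{2.1.4}$$

Minimizing over the last arc of the path now gives

$$
\begin{aligned}
D_{vw}(b,t)=c_{vw}(b,t)+\min\Big\{&\min_{1\le s\le b}\big[\bar A_{vw}(s,t)+Q_{vw}(s,t)+P_{vw}(s,b-1)\big],\\
&\min_{1\le a<b}\big[U_{vw}(a,t)+P_{vw}(a+1,b-1)\big]\Big\},
\end{aligned}\tag{2.1.5}
$$

and $Z(t)=\min\,[A_{uv}(s,t)+R_v(s,t)]$, where $s\le t$, $v\in V$, and $u$ is $0$ or a neighbour of $v$.

Next we specify the order of computation. Root $T$ arbitrarily. List first the pairs $(v,w)$ directed toward the root, from the leaves upward, and then those directed away from it, from the root downward. Each $(v,w)$ comes after all $(u,v)$ with $u\ne w$. In this order compute the complete tables $Q_{vw}$ and $P_{wv}$. In the downward pass $R_v$ is already available, so each entry of $Q_{vw}$ takes one subtraction.

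Then let $t$ increase. For each $t$, compute all $U_{vw}(a,t)$. Next, for $b=1,\dots,t$, compute $\bar A_{vw}(b,t)$, $D_{vw}(b,t)$ and $A_{vw}(b,t)$, taking the pairs in the listed order. Finally compute $Z(t)$. In the downward pass, $\bar A_{vw}(b,t)$ is read from the two smallest values $A_{uv}(b,t)$ at $v$. Apart from the five minimizations over a time index in (2.1.2)–(2.1.5), the total work is $O(nm^2)$.

Fix the pair of nodes, and fix $s$ in (2.1.2) and (2.1.3), $a$ in (2.1.4), and $t$ in (2.1.5). Each of the five minimizations then asks, for increasing $j$, for

$$\min_{i\le j}\,[X(i)+Y(i,j)].$$

Some candidates $i$ may be absent, and $X(i)$ is known before the first query with $j\ge i$. In order of appearance, $Y(i,j)$ is

$$c_{vw}(i,j)+Q_{wv}(i,j),\quad P_{vu}(i+1,j),\quad Q_{vw}(i,j),\quad P_{vw}(i,j-1),\quad P_{vw}(i,j-1).$$

By Lemma 2.4, for $i<i'$ the difference $Y(i,j)-Y(i',j)$ is nonincreasing in $j\ge i'$.

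We can therefore use the stack method of Galil and Giancarlo [7]. Keep the future indices $j$ partitioned into intervals, each labelled by a best candidate so far. A new candidate is strictly better than all older ones on an initial segment of these indices. Find this segment by removing whole intervals from the front and making one binary search. Each candidate creates at most one interval, so a sequence of queries takes $O(m\log m)$ time. There are $O(nm)$ sequences. An optimal plan is recovered from the stored minimizers. □

### 2.2. Submodular functions

Each of the four nonmodular criteria couples distant parts of the facility. We use this coupling to copy information between branches, so that the information survives whichever branch the facility retreats to.

**Theorem 2.6.** *Fix one of the following criteria: the largest node weight, the longest edge, the diameter, or the largest distance to a customer. Problem* (1.2) *is strongly NP-hard, and W[1]-hard with parameter $m$, even if every $f_t$ is a sum of node weights plus a nonnegative multiple of this criterion, and the opening and closing costs are stationary and belong to $\{0,1\}$.*

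Here the edge lengths are the same in all periods. The multiples, the customers and the additive node weights vary with the period. These weights may be negative. Up to a constant, a negative weight is a penalty for not covering the node.

**Proof.** Given a simple graph $H$ on $\{1,\dots,N\}$ and an integer $k$ with $2\le k\le N$, we encode the existence of a clique of size $k$. This problem is NP-complete, and W[1]-complete with parameter $k$ [4].

*The tree.* A node $\rho$ is adjacent to two leaves $\rho',\rho''$ and to $N$ *hubs* $h_1,\dots,h_N$. For each $z\le N$ and $i\le k$, attach to $h_z$ a path of $N$ new nodes, called *register* $(z,i)$. Attach to the $j$th node of each register a new leaf, called a *probe of level* $j$. Register nodes have opening and closing costs $1$, and all other elements have costs $0$. The *value* $x(z,i)$ of a register in a subtree is the number of its nodes that the subtree contains.

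*The periods.* There are rounds $r=0,\dots,k$, each consisting of $k$ *copying periods* $(r,1),\dots,(r,k)$. Between rounds $r-1$ and $r$ comes *test period* $r$. Thus $m=k^2+2k$.

A subtree is *admissible* in period $(r,i)$ if it contains $\rho,\rho',\rho''$ and all hubs, and all its probes are attached to registers with second index $i$. It is admissible in a test period if it contains a hub, but neither $\rho$ nor any probe. It then contains exactly one hub. An admissible subtree meets each register in an initial segment.

*A function rewarding agreement.* For a subtree admissible in period $(r,i)$, let $\mu=\min_z x(z,i)$. We construct a function $\varphi_i$, consisting of a positive multiple of the criterion and node weights, such that

$$\varphi_i\ge-\mu,\tag{2.2.1}$$

with equality for a suitable choice of probes, whatever the register values. Constants may be used, since they can be included in the weight of $\rho$.

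For the largest distance, use unit lengths and place customers at the last nodes of the registers $(1,i),\dots,(N,i)$. The criterion equals $N-\mu$, and we subtract $N$.

For the other criteria, let $p$ be the highest level of a probe in the subtree, with $p=0$ if there is none. Each of them can be made equal to $p$ plus a constant.

- For the largest node weight, give probes of level $j$ weight $j$, and other nodes weight $0$.
- For the longest edge, give the edge at a probe of level $j$ length $1+j$, and other edges length $1$.
- For the diameter, give the probe edges length $N$, the edges $\rho\rho'$ and $\rho\rho''$ lengths $2N+1$ and $N+1$, and other edges length $1$. Apart from $\rho'$, the farthest node of the subtree from $\rho$ is at distance $N+1+p\le2N+1$. Hence the diameter is $3N+2+p$.

In these three cases let $\varphi_i$ be $(N-1)p$ minus the number of probes present. Each level $j\le p$ contributes $N-1$ minus its number of probes. This is at least $-1$, and it is nonnegative if $j>\mu$. So (2.2.1) holds, with equality when exactly the permitted probes of levels at most $\mu$ are taken.

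*The objectives.* Put $\kappa_0=\kappa_k=2N-1$, and $\kappa_r=2N-2$ for $0<r<k$. The objective in period $(r,i)$ is $\sum_z x(z,i)+(N+\kappa_r)\varphi_i$. By (2.2.1) it is at least

$$\sum_z\big(x(z,i)-\mu\big)-\kappa_r\mu.\tag{2.2.2}$$

In test period $r$, suppose that the hub used is $h_z$. Register $(z,r)$ *passes* if its value is $z$. Register $(z,i)$, $i\ne r$, passes if its value is a neighbour of $z$ in $H$. The objective is the number of registers at $h_z$ that fail. This is a sum of node weights. Namely, let $\psi(j)\in\{0,1\}$ indicate failure of a given register at value $j$, so that $\psi(0)=1$. Give its $j$th node weight $\psi(j)-\psi(j-1)$, and give every hub weight $k$.

*Admissible plans.* Consider a plan that is admissible in every period, and let $h_{z_r}$ be its hub in test $r$. The relocation cost of a register is the total variation of its value over the periods $0,\dots,m+1$.

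Fix $i$, and let $\mu_r$ be the value of $\mu$ in period $(r,i)$. The $N$ registers with index $i$ pay at least $N\mu_0$ up to period $(0,i)$, and at least $N\mu_k$ after period $(k,i)$. Between $(r-1,i)$ and $(r,i)$, each of the $N-1$ registers with $z\ne z_r$ takes the value $0$, so it pays at least $\mu_{r-1}+\mu_r$. These bounds sum to $\sum_r\kappa_r\mu_r$, and cancel the negative terms in (2.2.2).

Hence the cost of the plan is at least the sum of the following nonnegative quantities, over all $r$ and $i$:

- the excesses $x(z,i)-\mu$ in period $(r,i)$;
- the variation of register $(z_r,i)$ between periods $(r-1,i)$ and $(r,i)$;
- the test failures.

Suppose that the cost is $0$. The first two items show that $\mu_0=\dots=\mu_k$, and that this common value $\xi_i$ is also the value of register $(z_r,i)$ in test $r$. Since no test fails, $\xi_r=z_r$, and $\xi_i$ is adjacent to $\xi_r$ for all $i\neq r$. Thus $\xi_1,\dots,\xi_k$ is a clique.

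Conversely, given such a clique, give every register $(z,i)$ the value $\xi_i$ in all copying periods, and choose the probes to attain (2.2.1). In test $r$, keep only $h_{\xi_r}$ and its registers, with unchanged values. All the bounds are then attained, and the cost is $0$.

*Enforcing admissibility.* The objective defined so far is integral and bounded in absolute value, over all plans, by a polynomial in $N$. Let $M$ be an integer of polynomial size exceeding twice this bound. In copying periods, add weight $-M$ to each required node and $M$ to each forbidden probe. In test periods, add $-M$ to each hub, $NM$ to $\rho$, and $M$ to each probe. In every period the added weight is the same for all admissible subtrees, and is larger by at least $M$ for all others. Optimal plans are therefore admissible, and the optimal value decides whether the clique exists. All numbers are polynomially bounded, and $m$ depends only on $k$. □

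The difficulty already appears on trees of diameter three. The *double star* $\Delta_k$ consists of two adjacent nodes, each with $k$ pendant leaves.

**Theorem 2.7.** *Let $\mathscr T$ be a fixed class of trees closed under edge contraction. If $\mathscr T$ contains every double star, then* (1.2) *with submodular objectives is strongly NP-hard on $\mathscr T$. Otherwise it is solvable in polynomial time on $\mathscr T$.*

**Proof.** For hardness, we reduce from minimum vertex cover in a graph with vertices $1,\dots,k$ and edges $\{i_{r1},i_{r2}\}$, $r=1,\dots,q$, where $q\ge1$. Regard the central nodes of $\Delta_k$ as hubs $h_1,h_2$, and its leaves as one-node registers, with relocation costs as before. Use rounds $0,\dots,q$ and tests $1,\dots,q$. Put $\kappa_0=\kappa_q=3$, and $\kappa_r=2$ otherwise.

In period $(r,i)$ require both hubs, and use the objective

$$x(1,i)+x(2,i)-(2+\kappa_r)\min\{x(1,i),x(2,i)\}.$$

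It is submodular, since $-\min\{a,b\}=\max\{a,b\}-a-b$. In test $r$ require exactly one hub, and use the modular objective $1-x(1,i_{r1})-x(2,i_{r2})$.

The accounting of Theorem 2.6 applies with $N=2$. An admissible plan has nonnegative integer cost. Cost $0$ forces common values $\xi_i\in\{0,1\}$, and the tests force these to indicate a vertex cover. Every vertex cover arises in this way. Now multiply all costs by $k+1$, and add $x(1,i)$ in period $(0,i)$ for each $i$. The least cost of an admissible plan becomes the size of a minimum vertex cover. To enforce admissibility, add weight $-M$ to both hubs in all periods, and $2M$ to the edge $h_1h_2$ in test periods, with $M$ chosen as before.

Suppose next that $\Delta_k\notin\mathscr T$, where we may take $k\ge2$. Let $T\in\mathscr T$. Every edge of $T$ has a side with fewer than $k$ leaves of $T$, since otherwise $T$ contracts to $\Delta_k$. Direct each edge away from such a side, and let $c$ be a sink. A subtree avoiding $c$ has at most $k$ leaves and is determined by them. So there are at most $n^k$ such subtrees.

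Use the states $(t,S)$ with $c\notin S$, together with $(0,\emptyset)$ and $(m+1,\emptyset)$. For $s<t$, join $(s,S)$ to $(t,S')$ by an arc. Its length is the least cost of the periods $s+1,\dots,t$ and of the transitions from $s$ to $t$, given that all subtrees strictly between contain $c$. (Take $f_{m+1}=0$.) Since $S$ and $S'$ are fixed, the two boundary transitions contribute modular terms. Thus Lemma 1.1 computes the length. A shortest path in this acyclic network solves (1.2). □

Our last result applies to all trees. It uses the shifting method [1], which was applied to the time horizon of multistage knapsack problems in [3]. Here the cuts are placed between phases determined by an optimal plan.

**Theorem 2.8.** *Let the $f_t$ be submodular and the opening and closing costs stationary, and let $S^*$ be an optimal plan. For every integer $k\ge1$, a plan of cost at most $F(S^*)+K(S^*)/k$ can be found with $(nm)^{O(k)}$ applications of Lemma 1.1. If all $f_t$ are nonnegative, its cost is at most $(1+1/k)F(S^*)$.*

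**Proof.** Call a sequence of subtrees on an interval *$k$-anchored* if the interval can be divided into at most $k$ subintervals, in each of which the subtrees have a common node. For every interval, find a $k$-anchored sequence minimizing $\sum_\tau f_\tau(S_\tau)+K(S)$. To do so, try all subdivisions and common nodes, and apply Lemma 1.1. By a shortest path computation, partition $[1,m]$ into intervals so that the sum of these minima is least. Concatenate the corresponding sequences. By subadditivity of $K$, the cost of the resulting plan is at most this sum.

To bound the sum, divide $S^*$ into *phases* from left to right, extending each phase as long as its subtrees have a common node. No spell of $S^*$ crosses two phase boundaries. Otherwise its node, or an end of its edge, would be present throughout a phase and in the following period, and that phase could have been extended.

Cutting $S^*$ at a boundary adds $\alpha(x)+\beta(x)$ for each spell of an element $x$ that crosses it. By stationarity, this equals the contribution of that spell to $K(S^*)$. The additional costs of all boundaries therefore total at most $K(S^*)$. Number the boundaries consecutively. Some residue class modulo $k$ has additional cost at most $K(S^*)/k$, and cutting at this class leaves $k$-anchored sequences. This proves the first bound. If the $f_t$ are nonnegative, then $K(S^*)\le F(S^*)$, which gives the second. □

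Adding polynomially bounded constants makes the objectives in Theorem 2.6 nonnegative. The costs of plans remain polynomially bounded integers. Hence the scheme of Theorem 2.8 cannot be replaced by a fully polynomial one unless P = NP.

## 3. Concluding remarks

The exact algorithms of Section 2.1 can accommodate further conditions on the movement. If consecutive facilities must intersect, we delete the vertices $\langle1\rangle,\dots,\langle m-1\rangle$ from the network. Alternatively, we may add the distance $d(S_t,S_{t+1})$ to the cost of each transition. A jump from root $u$ to root $v$ is then charged $d(u,v)$. This never underestimates the distance. It is exact for a suitable itinerary, because the path in Theorem 2.2 may start and end at any nodes of the first and last subtrees. With opening and closing costs equal to half the edge lengths, the cost of a transition becomes the crawling metric of Tran et al. [14], restricted to subtrees made of whole edges.

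We leave two questions open. The first is whether the dependence on $m$ in Theorem 2.5 can be made subquadratic while that on $n$ stays polynomial. The second is whether an approximation scheme exists for nonnegative submodular objectives when the opening and closing costs vary arbitrarily with time.
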